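# On the Price of N-gram Recall in Convolution-Augmented Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhang, Huang and Oymak proved that one attention layer with a 1D convolution on its keys and queries solves $N$-gram associative recall at context length $L$. Their logits have size $c_0\log L$ for an unspecified constant $c_0$. We determine how small this constant can be. If the layer has $H$ heads and each key combines $r$ scalar filters, then on long contexts the logits must reach order $(2^N/H)^{2/r}\log L$. This holds at every embedding dimension, for arbitrary local queries and values and a Lipschitz readout. A lattice construction matches the bound up to an absolute constant. The two convolution types proposed in that work are therefore exponentially far apart: per-head convolution costs $4^N/H^2$, and multi-head convolution costs $4^{N/H}$. We also show that the original construction with a Gaussian filter costs $9^{N+o(N)}$, and that without key normalization the number of filters must be about $N/2$.

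## 1 Introduction

In $N$-gram associative recall (NAR), a model must find the earlier occurrence of its last $N$ tokens and return the token that followed. The Convolution-Augmented Transformer (CAT) of Li et al. [1] does this in one layer. A scalar filter compresses each $N$-gram into a normalized signature, and attention compares the signatures. Their Theorem 1 shows that almost every filter works, with an inverse temperature $c_0\log(4L/\varepsilon)$, where $\varepsilon$ is the least distance between token embeddings.

That theorem does not say how $c_0$ depends on $N$. Its construction has a visible bottleneck: the signatures of the $2^N$ binary $N$-grams lie on one circle, so two of them nearly coincide. One might hope to avoid this with untied queries, longer filters, positional encodings, or many heads with different filters followed by an MLP. We show that none of these removes the exponential cost on long contexts. The deciding quantity is the number of filters combined *before* the softmax.

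Our contributions are as follows.

- We prove the lower bound $(2^N/H)^{2/r}\log L$ on the logits (Theorem 1). Contexts of polynomial length already force the exponential factor.
- We match it up to an absolute constant whenever $r^{2r}\le 2^N/H$ (Theorem 2). The construction covers one head on any vocabulary and any number of heads on two tokens. This gives a tight exponential separation between per-head and multi-head convolution (Corollary 1).
- We show that the lower bound breaks down when the number of heads reaches the context length, up to factors polynomial in $N$ (Proposition 1). We also compute the cost of a typical filter (Proposition 2).
- We show that normalization is essential. Without it, polynomially many heads need $(1/2-o(1))N$ filters per key at any logit size, and the constant $1/2$ is sharp (Theorem 3).

| Key convolution | Logit size divided by $\log L$ |
|---|---|
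| Construction of [1] with a Gaussian filter | $9^{N+o(N)}$ |
| Best layer with one head and one filter | $\Theta(4^N)$ |
| Best layer with $H$ heads, per-head convolution | $\Theta(4^N/H^2)$ for $H\le 2^N$ |
| Best layer with $H$ heads, multi-head convolution | $\Theta(4^{N/H})$ for $H^{2H}\le 2^N$ |

*Table 1: The price of NAR on two tokens and long contexts. The lower bounds hold for every larger vocabulary.*

## 2 Related Works

**Convolution and $N$-gram matching.** Convolutions inside attention appear in Primer [2], CAT [1] and Multi-Token Attention [3]. Jelassi et al. [4] copy strings by $N$-gram hashing. Rajaraman et al. [5] match $N$-grams using geometrically weighted sums and layer normalization, which is close to the case $r=1$ of our construction. Li et al. note that multi-head convolution is more expressive than per-head convolution, but do not quantify the gap.

**Lower bounds for one layer.** Communication arguments bound the product of heads, width and precision [6, 7]. They become vacuous at large width, whereas our bounds do not involve width. Amsel et al. [8] show that many low-rank heads cannot replace a full-rank head for nearest-neighbor search on a sphere. Their rank is that of the query–key matrix, which is unrestricted here.

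Two other works are close in technique. Opazo [9] proves exponential feature-rank bounds for kernel attention with a fixed number of heads. He assigns each query to a head by planting a competing key for every head, an idea that our Lemma 1 shares. Súkeník et al. [10] use a packing argument to show that selecting among $T$ positions in dimension $r$ has weight cost of order at least $T^{1/r}$. Our bound concerns the logits themselves and has the sharp exponent $2/r$. We know of no earlier width-independent lower bound on the logits needed for NAR.

**Geometric and combinatorial tools.** The exponent comes from approximating convex bodies by polytopes, a subject going back to Dudley and to Bronshtein and Ivanov. We use the affine-invariant theorem of Naszódi, Nazarov and Ryabogin [11]. Our filters are vectors with well-separated subset sums, and the scale $N/\log N$ is familiar from coin weighing [12]. We build them by Rogers' lattice densification [13], using a half-lattice step from [14]. Theorem 3 uses Cover's counting theorem [15]. Proposition 2 adapts the second-moment method for number partitioning [16].

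## 3 Problem Setup

### 3.1 Convolution-Augmented Attention

Norms are Euclidean and $\log$ is the natural logarithm. We take $N\ge4$. The finite vocabulary $\mathcal V$ contains tokens $0$ and $1$. Token $a$ has embedding $e_a\in\mathbb R^d$, and positions outside the input $X=(x_0,\dots,x_{L-1})$ carry the zero vector.

**Definition 1 (CAT layer).** A layer with $H$ heads, filter rank $r$, window $W\ge N$ and readout constant $\Lambda\ge1$ consists of the following.

- The key of head $h$ at position $t$ is
$$k_{h,t}=\gamma_h(z_{h,t})\,z_{h,t},\qquad z_{h,t}=\beta_h+\sum_{a=1}^r U_{h,a}\sum_{|i|\le W}F_{h,a,i}\,e_{x_{t-i}}.\tag{1}$$
The scalar filters $F_{h,a}$, matrices $U_{h,a}$, bias $\beta_h$ and scalar function $\gamma_h$ are arbitrary.
- The query $q_h$ is any function of the last $W+1$ tokens. The logits are $s_{h,t}=\langle q_h,k_{h,t}\rangle$.
- The value $v_{h,t}$ is any function of $x_{t-W},\dots,x_{t+W}$ with norm at most $1$. The head returns $o_h=\sum_t\operatorname{softmax}(s_h)_t\,v_{h,t}$.
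- The output $f(X)$ is any function of $(o_1,\dots,o_H)$ and the last $W+1$ tokens that is $\Lambda$-Lipschitz in the head outputs for the metric $\max_h\|o_h-o'_h\|$.

Taking $\gamma_h(z)=1/\|z\|$ gives the normalization in Theorem 1 of [1]. A key matrix applied afterwards can be absorbed into the query. The readout covers residual connections and an MLP. No dimension is restricted.

The *per-head convolution* of [1] has $r=1$. Their *multi-head convolution* filters the $H$ per-head projections of the input and adds the results, so it has $r=H$.

A layer *with positional encoding* may also let $\beta_h$, $q_h$ and the value function depend on $t$, and may add a number depending on $(h,t)$ to the logit. This covers absolute encodings, RoPE and ALiBi.

### 3.2 N-gram Associative Recall

**Definition 2 (NAR).** An input is *valid* if its last $N$ tokens, called the query $N$-gram, occur at exactly one earlier starting position $i$. Its answer is $x_{i+N}$. Fix target vectors for the tokens at pairwise distance at least $1$. A layer *solves NAR at length $L$ with tolerance $\eta\ge0$* if, on every valid input of length $L$, its output is within $1/4$ of the target of the answer, even after each logit is changed by up to $\eta$. Its *logit scale* $c$ is the largest $|s_{h,t}|$ over these inputs.

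The default is $\eta=0$. The proof of Theorem 1 in [1] controls the same error, with $\Lambda\le2/\varepsilon$ after rescaling. Throughout we write
$$L_0=768\,H\Lambda W^2 .$$

## 4 Provable Limits of Convolution-Augmented Attention

**The lower bound.** Our main result applies to every choice of weights.

**Theorem 1 (Lower bound).** *There is an absolute constant $\kappa>0$ such that every CAT layer that solves NAR at a length $L>L_0$ with tolerance $\eta$ has*
$$c\ \ge\ \kappa\left(\frac{2^N}{H}\right)^{2/r}\left(\eta+\log\frac{L}{L_0}\right).$$
*With positional encoding, the same holds with $2^N/(HW)$ in place of $2^N/H$.*

The proof, in Appendix A, has two steps. First, heads cannot share the work on a query. If every head confuses the query with some other $N$-gram, a context filled with these decoys hides the true match from all heads at once. So some head must single out $\Omega(2^N/H)$ queries unaided. Second, on binary inputs the keys of that head span at most $r+1$ dimensions. Only $O(c/\mu)^{r/2}$ points in such a space can each be singled out with margin $\mu$.

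**A matching construction.** The bound is attained with queries and keys that share their filters.

**Theorem 2 (Upper bound).** *Suppose $r^{2r}\le2^N/H$, and either $H=1$ or $\mathcal V=\{0,1\}$. For all $L>N$ and $\eta\ge0$, there is a CAT layer with $W=N$, $\Lambda=1$ and $d=O(\log|\mathcal V|)$ that solves NAR at all lengths up to $L$ with tolerance $\eta$, and has*
$$c\ \le\ C\left(\frac{2^N}{H}\right)^{2/r}(\eta+\log L),$$
*where $C$ is an absolute constant.*

For $L\ge L_0^2$, the two theorems agree up to an absolute constant. For $r=H=1$ the filter is $F_i=2^i$. For larger $r$, using $r$ separate binary expansions would lose a factor of $r$. Appendix B removes this loss with a denser lattice.

The theorems also determine the precision required. Suppose the logits are only accurate to within $2^{-p}c$. In the range of Theorem 2 and for $L>L_0$, the least sufficient $p$ is
$$p=\tfrac2r\,(N-\log_2H)\pm O(1).$$
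To see this, take $\eta=2^{-p}c$ in Theorem 1 and $\eta=\log L$ in Theorem 2. With one filter, each extra token of the $N$-gram costs two bits, at any width.

**Per-head versus multi-head convolution.** Applying Theorem 1 with $r=1$, and Theorem 2 to a single head of rank $r=H$, gives the following.

**Corollary 1 (Separation).** *Multi-head convolution with $\lfloor N/(2\log_2N)\rfloor$ heads solves NAR with $c=O(N^4\log L)$. Per-head convolution with any number $H$ of heads needs $c\ge\kappa4^N/H^2$ whenever $L\ge3L_0$.*

Some relation between $L$ and $H$ is necessary, because sufficiently many heads can vote.

**Proposition 1 (Many heads).** *For every vocabulary and $L>N$, a layer with $r=1$, $W=N$, $\Lambda=1$ and $H\le32NL$ solves NAR at length $L$ with $c=O(N^4L^2\log L)$.*

Thus, for $L$ polynomial in $N$, the cost of per-head convolution stays at $4^{N-O(\log N)}$ until $H$ is of order $L/N^2$. It is polynomial once $H$ is of order $NL$.

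A relation between $L$ and $\Lambda$ is also necessary under Definition 1. Uniform attention over one-hot encodings of $(N+1)$-grams solves NAR with $c=0$ and $\Lambda=L$.

**Typical filters.** The proof in [1] gives $c_0=1/\Delta(F)$. Here $\Delta(F)$ is the least value of $1-\cos\theta$, where $\theta$ is the angle between the signatures $\sum_iF_ie_{A_i}$ of two distinct $N$-grams. Almost every $F$ has $\Delta(F)>0$, but a typical one is exponentially worse than the optimum $4^N$.

**Proposition 2 (Gaussian filters).** *Let the embeddings be orthonormal and $F\sim\mathcal N(0,I_N)$. With probability tending to $1$ as $N\to\infty$,*
$$\frac{9^N}{8N^2}\ \le\ \frac1{\Delta(F)}\ \le\ 4N^7\,9^N .$$

## 5 Roles of Normalization and Long Convolution

**Normalization.** The layer in Definition 1 of [1] does not normalize its keys, while their Theorem 1 does. This difference cannot be removed.

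**Theorem 3 (No normalization).** *Let $\gamma_h\equiv1$ for every head.*

**(A)** *If the layer solves NAR at a length $L>L_0$, with or without positional encoding and at any logit scale, then*
$$r\ \ge\ \frac N2-1-\sqrt{\frac N2\log(16HW)} .$$
*If $r=1$, then $HW\ge2^{N-8}$.*

**(B)** *For $\mathcal V=\{0,1\}$ and every $L>N$, such a layer with $r=\lceil N/2\rceil$, $H=N+1$, $W=N$ and $\Lambda=1$ solves NAR at length $L$.*

Part (B) uses nonlinear queries, as Definition 1 permits. Its purpose is to show that the constant $1/2$ in part (A) is sharp.

**Long convolutions.** Li et al. suggest replacing short filters by state-space models. At the same filter rank, this does not lower the price.

**Corollary 2 (Infinite filters).** *Fix $H$ heads and a Lipschitz readout of their outputs. Let the keys have the form (1) with infinite filters, where $z\mapsto\gamma_h(z)z$ is Lipschitz. Let queries and values be Lipschitz functions of finitely many filter outputs at their positions. Suppose that these three maps take values in the unit ball and that every filter satisfies $\sum_i|F_i|\log(2+|i|)<\infty$. If the logits $c_0\log L\cdot\langle q_h,k_{h,t}\rangle$, with $c_0>0$, solve NAR for infinitely many $L$, then*
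$$c_0\ge\tfrac\kappa2\,(2^N/H)^{2/r}.$$

This covers every stable time-invariant state-space filter with the normalization $z/\sqrt{\|z\|^2+\delta}$, for $\delta>0$.

## 6 Discussion

One layer does solve NAR, but the length of the patterns it can match is governed by filter rank and logit precision. In the range of Theorem 2, $p$ bits give $N=pr/2+\log_2H\pm O(r)$. Width contributes nothing, and doubling the number of heads adds one token. This favors mixing heads before the softmax, or giving different channels different filters.

**Limitations and future work.** The lower bounds are worst-case, and the decoys depend on the model. They do not conflict with good accuracy on random inputs or with the $N=2$ experiments of [1]. They require an output margin and a context long relative to $H\Lambda W^2$. They do not cover input-dependent filters, general nonlinearities between the convolution and the key, or deeper models. We also leave open the exact dependence on $H$ for vocabularies of more than two tokens.

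## Appendix A: Proofs of the Lower Bounds

We use only one consequence of solving NAR: outputs on valid inputs with different answers are at distance at least $1/2$, under any permitted perturbation of the logits.

### A.1 Proof of Theorem 1

**The inputs.** Let $\mathcal A=\{1\,0\,a\,1:a\in\{0,1\}^{N-3}\}$. For $B\in\mathcal A$ and $b\in\{0,1\}$, define the block $[B,b]=0^W\,B\,b\,0^W$. Its length is $\ell=2W+N+1\le4W$. Set
$$T=\Big\lfloor\frac{L}{3H\ell}\Big\rfloor\ge\frac{L}{6H\ell},\qquad n=2HT,\qquad\mu=\eta+\log\frac L{L_0}>0 .$$
For $A\in\mathcal A$, consider the inputs of length $L$ of the form
$$X=0\cdots0\ \,[B_1,b_1]\cdots[B_n,b_n]\ \,0^W A .$$
Since $(n+1)\ell\le L$, at least $W$ zeros precede the first block. We call the positions of the $j$th block *slot $j$*.

An occurrence of $A$ starts and ends with $1$ and has length at most $W$. So it is either the final $A$ or lies inside some word $B_jb_j$. It cannot start at the second token of $B_j$, which is $0$. Hence $X$ is valid when exactly one $B_j$ equals $A$, and the answer is then $b_j$.

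Because of the zero margins, keys and values in a slot depend only on the block it holds. Those outside the slots, and the queries, depend only on $A$.

Let $\sigma_{h,j}(B\mid A)$ be the largest logit of head $h$ in slot $j$ when the slot holds $[B,0]$ or $[B,1]$ and the query $N$-gram is $A$. Since $n\ge2$, all these logits occur on valid inputs, so they lie in $[-c,c]$. Say that head $h$ *isolates $A$ in slot $j$* if
$$\sigma_{h,j}(A\mid A)>\sigma_{h,j}(B\mid A)+\mu\qquad\text{for all }B\in\mathcal A\setminus\{A\}.$$

**Lemma 1 (Isolation).** *With or without positional encoding, for every $A\in\mathcal A$, at least half of the slots have a head that isolates $A$.*

*Proof.* Otherwise there are $HT+1$ slots in which no head isolates $A$. For $h=1,\dots,H$ in turn, assign to head $h$ the $T$ unassigned slots among these with the largest $\sigma_{h,j}(A\mid A)$. One slot $j^*$ remains.

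If slot $j$ is assigned to $h$, then $h$ does not isolate $A$ there. We can therefore fill it with a block $[B,b]$, with $B\ne A$, in which head $h$ has a logit of at least
$$\sigma_{h,j}(A\mid A)-\mu\ \ge\ \sigma_{h,j^*}(A\mid A)-\mu .$$
Put $[A,b^*]$ in slot $j^*$, and fill all remaining slots with any blocks having $B\ne A$. The choices $b^*=0$ and $b^*=1$ give two valid inputs with different answers. In both, lower every logit in slot $j^*$ by $\eta$.

In either input, the attention mass that head $h$ places on slot $j^*$ is less than
$$\frac{\ell\,e^{\sigma_{h,j^*}(A\mid A)-\eta}}{T\,e^{\sigma_{h,j^*}(A\mid A)-\mu}}=\frac{\ell L}{TL_0}\le\frac{6H\ell^2}{L_0}\le\frac1{8\Lambda}.$$
Let $\bar o_h$ be the softmax average of the values outside slot $j^*$. It is the same for both inputs. Values have norm at most $1$, so $\|o_h-\bar o_h\|<1/(4\Lambda)$ for both. Each head output thus differs by less than $1/(2\Lambda)$ between the two inputs. The final outputs differ by less than $1/2$, a contradiction. ∎

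In particular $\mu<2c$. We next bound how many queries one head can isolate, using the following published result.

**Fact 1 ([11]).** *There is an absolute constant $C_1\ge2$ with the following property. For every convex body $K\subset\mathbb R^m$ with center of mass at the origin and every $\epsilon\in(0,1/2)$, some polytope $\Pi$ with at most $C_1^m\epsilon^{-(m-1)/2}$ vertices satisfies $(1-\epsilon)K\subset\Pi\subset K$.*

**Lemma 2 (Packing).** *Let $0<\mu\le2c$. Let $(k_A)_{A\in Q}$ be finitely many points in a linear space of dimension at most $r+1$. Suppose that linear functionals $\phi_A$ satisfy*
$$\mu\le\phi_A(k_A)-\phi_A(k_B)\le2c\qquad\text{for all distinct }A,B\in Q.$$
*Then $|Q|\le(8C_1^4c/\mu)^{r/2}$.*

*Proof.* The case $|Q|\le1$ is trivial. Otherwise, the convex hull $K$ of the points is a convex body in its affine hull, which has dimension $1\le m\le r+1$. The hypotheses are invariant under translation, so put the center of mass of $K$ at the origin. Since $0$ is then a convex combination of the points, $\phi_A(k_A)\le2c$.

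Apply Fact 1 with $\epsilon=\mu/(8c)\le1/4$. For each vertex of $\Pi$, fix one representation $\sum_B\lambda_Bk_B$ as a convex combination. Since $(1-\epsilon)k_A\in\Pi$, some vertex $w$ has
$$\phi_A(w)\ge\phi_A(k_A)-2c\epsilon=\phi_A(k_A)-\mu/4 .$$
Its representation also gives $\phi_A(w)\le\phi_A(k_A)-(1-\lambda_A)\mu$. Hence $\lambda_A\ge3/4$, so different $A$ give different vertices. Using $r+1\le2r$, we obtain
$$|Q|\le C_1^{r+1}(8c/\mu)^{r/2}\le(8C_1^4c/\mu)^{r/2}.\qquad∎$$

**Concluding the proof.** The window of a position in a slot contains only the tokens $0$ and $1$. Therefore
$$z_{h,t}=\Big(\beta_h+\sum_{a,i}F_{h,a,i}U_{h,a}e_0\Big)+\sum_{a=1}^r\Big(\sum_iF_{h,a,i}\,x_{t-i}\Big)U_{h,a}(e_1-e_0).\tag{2}$$
Each key is a scalar multiple of $z_{h,t}$, so it lies in the span of $r+1$ fixed vectors.

Without positional encoding, isolation does not depend on the slot. By Lemma 1, one head $h$ isolates a set $Q$ of at least $2^N/(8H)$ queries. For $A\in Q$, let $k_A$ be a key attaining $\sigma_{h,j}(A\mid A)$, and let $\phi_A$ be the inner product with the query vector for $A$. For $B\in Q\setminus\{A\}$, the key $k_B$ comes from a block holding $B$, so
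$$-c\le\phi_A(k_B)\le\sigma_{h,j}(B\mid A)<\phi_A(k_A)-\mu\le c-\mu .$$
Lemma 2 gives $c\ge\mu|Q|^{2/r}/(8C_1^4)$.

With positional encoding, Lemma 1 and averaging give a slot in which at least $2^{N-4}$ queries are isolated. Group them by an isolating head $h$ and a position $t$ attaining the maximum. Some group $Q$ has size at least $2^{N-4}/(H\ell)\ge2^N/(64HW)$. At this fixed $t$, the keys again lie in the span of $r+1$ vectors, and the additive logit term cancels in differences. So Lemma 2 applies as before.

Both claims follow with $\kappa=1/(8\cdot64^2C_1^4)$. ∎

### A.2 Proof of Theorem 3(A)

**Fact 2 ([15]).** *For $g_1,\dots,g_m\in\mathbb R^r$, linear functionals $\phi$ realize at most $2\sum_{i<r}\binom{m-1}{i}$ patterns $(\operatorname{sign}\phi(g_i))_i\in\{\pm1\}^m$. Equality holds if every $\min(m,r)$ of the vectors are linearly independent.*

Take a slot in which at least $2^{N-4}$ queries are isolated. Group them by an isolating head $h$ and by a position $t$ and bit $b$ attaining the maximum. Some group $Q$ has size at least $2^{N-4}/(8HW)$.

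By (2) and $\gamma_h\equiv1$, the key at $t$ for the block $[10a1,b]$ is $g_0+\sum_{i=1}^{N-3}a_ig_i$, where $g_1,\dots,g_{N-3}$ span at most $r$ dimensions. If $A=10a1\in Q$, then $a$ is the unique maximizer of $\sum_ia_i\phi_A(g_i)$ over $\{0,1\}^{N-3}$. So $\phi_A(g_i)$ is positive when $a_i=1$ and negative when $a_i=0$. Fact 2 gives
$$\frac1{16HW}\le2^{-(N-4)}\sum_{i<r}\binom{N-4}{i}.$$
For $r=1$ this reads $HW\ge2^{N-8}$. In general, write $r-1=(N-4)/2-u$. If $u>0$, Hoeffding's inequality bounds the right side by $e^{-2u^2/N}$. Hence $u\le\sqrt{(N/2)\log(16HW)}$. ∎

### A.3 Proof of Corollary 2

Truncate all filters at $W=\lceil L^{1/8}\rceil$. The summability assumption gives $\sum_{|i|>W}|F_i|=o(1/\log L)$. So all logits and values change by $o(1)$, uniformly over inputs. Attention weights change by factors $1+o(1)$, and the output changes by $o(1)$.

For large $L$ at which the original layer solves NAR, the truncated outputs for different answers are therefore at distance at least $1/4$. Doubling the readout restores the distance $1/2$ used in the proof of Theorem 1. The resulting layer has $c\le c_0\log L$ and $L_0=O(L^{1/4})$. Thus $\log(L/L_0)\ge\frac12\log L$ for large $L$, and the bound follows. ∎

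## Appendix B: Proofs for the Constructions

### B.1 Proof of Theorem 2

**Lemma 3 (Filters).** *If $r^{2r}\le2^M$, there are $F_1,\dots,F_M\in\mathbb R^r$ such that*
$$1\le\Big\|\sum_ia_iF_i\Big\|\le19\cdot2^{M/r}\qquad\text{for all nonzero }a\in\{-1,0,1\}^M .$$

*Proof.* We build lattices $\mathbb Z^r=\Gamma_0\subset\Gamma_1\subset\cdots$ such that $\Gamma_j$ has covolume $2^{-j}$ and all its nonzero vectors have norm at least $1$.

Suppose $\Gamma_j$ has covering radius $\rho\ge2$, and take a point at distance $\rho$ from it. The lattice $\frac12\Gamma_j$ has covering radius $\rho/2$, so it contains a vector $g_{j+1}$ within $\rho/2$ of that point. Then $\operatorname{dist}(g_{j+1},\Gamma_j)\ge\rho/2\ge1$. Subtracting an integer vector, we may assume $\|g_{j+1}\|\le\sqrt r/2$. Since $2g_{j+1}\in\Gamma_j$, the set $\Gamma_{j+1}=\Gamma_j\cup(g_{j+1}+\Gamma_j)$ is a lattice with the required properties.

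Open cubes of side $r^{-1/2}$ centered at the points of $\Gamma_j$ are disjoint, so $2^{-j}\ge r^{-r/2}$. The process therefore stops at some $J\le\frac r2\log_2r\le M$. At that point the balls of radius $2$ around $\Gamma_J$ cover $\mathbb R^r$. Such a ball has volume at most $(2\sqrt{2\pi e/r})^r$, so $2^{-J/r}\le9/\sqrt r$.

Let $m=\lceil(M-J)/r\rceil$. Consider $g_1,\dots,g_J$ together with the standard basis vectors multiplied by $1,2,\dots,2^{m-1}$. These are at least $M$ vectors, and we keep any $M$ of them.

A nontrivial combination with coefficients in $\{-1,0,1\}$ lies in $\Gamma_J$. If it uses some $g_j$, take the largest such $j$. The combination then lies in $\pm g_j+\Gamma_{j-1}$ and is nonzero. Otherwise it is nonzero by uniqueness of binary expansions. So its norm is at least $1$. Its norm is at most
$$\sqrt r\,2^m+\tfrac12J\sqrt r\ \le\ 18\cdot2^{M/r}+r^2\ \le\ 19\cdot2^{M/r}.\qquad∎$$

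The next lemma turns separated signatures into a retrieval head. Let $B^{(t)}=(x_{t-N},\dots,x_{t-1})$, which may include padding. On a valid input with query $N$-gram $A$, exactly one $t\le L-1$ has $B^{(t)}=A$, and $x_t$ is the answer.

**Lemma 4 (Retrieval).** *Let the embeddings have unit norm, let $R\ge1$, and put $u(y)=(R,y)/\|(R,y)\|$. Consider a valid input of length at most $L$ with query $N$-gram $A$. Suppose a signature map $y$ satisfies $\|y(A)\|\le R$, and $\|y(B^{(t)})-y(A)\|\ge1$ whenever $B^{(t)}\ne A$. Use keys $u(y(B^{(t)}))$, query $c\,u(y(A))$ and values $e_{x_t}$, where*
$$c=20R^2\big(2\eta+\log(16L)\big).$$
*Then the head output is within $1/8$ of the embedding of the answer, even if each logit is perturbed by up to $\eta$.*

*Proof.* Let $\|y\|\le R$ and $\|y'-y\|\ge1$, and let $\theta$ be the angle between $(R,y)$ and $(R,y')$. Moving $y'$ along the segment toward $y$ decreases $\theta$, so assume $\|y'-y\|=1$.

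The line through the two vectors is at distance at least $R$ from the origin, so they span a parallelogram of area at least $R$. Their squared norms are at most $2R^2$ and $5R^2$. Hence
$$1-\cos\theta\ge\tfrac12\sin^2\theta\ge\frac1{20R^2}.$$
After perturbation, the matching logit exceeds every other by at least $\log(16L)$. The other positions receive total mass at most $1/16$, which gives error at most $1/8$. ∎

If $y(B)=\sum_iF_ie_{B_i}^\top$ with $F_i\in\mathbb R^r$, possibly shifted by a constant, then these keys have the form (1) with rank $r$ and window $N$. Here we read the $r\times d$ matrix $y(B)$ as a vector. In the constructions below, the embeddings also serve as the targets.

**One head, any vocabulary.** Let $m=\lceil16\log|\mathcal V|\rceil$. Two random words in $\{1,2,3,4\}^m$ agree in more than $m/2$ places with probability at most $e^{-m/8}$. By a union bound, we can assign words to the tokens so that any two differ in at least $m/2$ places. Encode each letter by a one-hot vector and scale by $m^{-1/2}$. This gives unit embeddings in $\{0,m^{-1/2}\}^{4m}$. Any two of them, or any one and the padding vector, differ in at least $m$ coordinates.

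Take the filters of Lemma 3 with $M=N$, and let $D=19\cdot2^{N/r}$. Each of the $4m$ columns of $y(A)$ has norm at most $D/\sqrt m$, so $\|y(A)\|\le2D$. If $B\ne A$, at least $m$ columns of $y(B)-y(A)$ equal $m^{-1/2}$ times a nontrivial $\{-1,0,1\}$-combination of the $F_i$. So $\|y(B)-y(A)\|\ge1$. Lemma 4 with $R=2D$ proves the claim.

**Many heads, two tokens.** Use one-hot embeddings in $\mathbb R^2$. Put $P=\lfloor\log_2H\rfloor$, $M=N-P$ and $D=19\cdot2^{M/r}$. Then $r^{2r}\le2^N/H\le2^M\le2\cdot2^N/H$.

Use one head for each prefix $\pi\in\{0,1\}^P$, and give any remaining heads zero queries. The readout returns the head whose index is the prefix of $A$. Fix a unit vector $w\in\mathbb R^r$. With the filters of Lemma 3, head $\pi$ uses
$$y(B)=2D\,w\sum_{i=1}^P(2\pi_i-1)(e_{B_i}-e_{\pi_i})^\top+\sum_{i=1}^MF_i\,e_{B_{P+i}}^\top .$$
If $A$ has prefix $\pi$, the first sum vanishes for $A$, and $\|y(A)\|\le2D$. Now let $B\ne A$.

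- If $B$ has prefix $\pi$, then some column of $y(B)-y(A)$ is a nontrivial $\{-1,0,1\}$-combination of the $F_i$. It has norm at least $1$.
- Otherwise $B_i\ne\pi_i$ for some $i\le P$. Every term of the first sum is nonpositive in coordinate $1$ and nonnegative in coordinate $0$, including terms from padding. The $i$th term has absolute value $1$ in coordinate $\pi_i$. That column of $y(B)-y(A)$ therefore has norm at least $2D-D\ge1$.

Lemma 4 with $R=2D$ completes the proof, since $D^2\le4\cdot19^2(2^N/H)^{2/r}$. ∎

### B.2 Proof of Proposition 1

We use standard polynomial fingerprints and one-hot embeddings. Choose a prime $p$ between $16NL$ and $32NL$. Head $h\in\{0,\dots,p-1\}$ uses
$$y_h(B)=\sum_{i=1}^N(h^{i-1}\bmod p)\,e_{B_i},$$
with $0^0=1$. This is an integer vector of norm at most $Np$.

If $B\ne A$, some coordinate of $y_h(B)-y_h(A)$ is, modulo $p$, a nonzero polynomial in $h$ of degree less than $N$. So $\|y_h(B)-y_h(A)\|\ge1$ for all but at most $N$ heads. An input has $L$ windows, so Lemma 4 applies with $R=Np$ to all but $NL\le p/16$ heads. The other heads have error at most $2$. Averaging all heads gives error at most $1/8+2/16=1/4$. ∎

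### B.3 Proof of Theorem 3(B)

Take $e_0=-1$ and $e_1=1$, so that each window becomes a vector in $\{-1,0,1\}^N$. Head $h$ forms its key by multiplying the vector of $B^{(t)}$ by an $r\times N$ matrix $G_h$. Its value is $e_{x_t}$.

Draw the matrices independently with standard Gaussian entries. Since $r=\lceil N/2\rceil$, Fact 2 shows that almost surely the vectors $G_h^\top q$ realize at least half of the $2^N$ sign patterns. By symmetry under sign changes of the columns, each fixed pattern is realized with probability at least $1/2$. The probability that some pattern is missed by all $N+1$ heads is at most $2^N2^{-(N+1)}<1$. Fix matrices that miss none.

Given $A$, choose $h$ and $q$ such that $G_h^\top q$ has the sign pattern of $A$. Then $A$ is the unique maximizer of the logit over $\{-1,0,1\}^N$. Scale $q$ until the other positions receive mass at most $1/8$, and let the readout return this head. ∎

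### B.4 Proof of Proposition 2

Let $S=\{-1,0,1\}^N\setminus\{0\}$ and $m(F)=\min_{a\in S}|\langle F,a\rangle|$. We first show that, with probability $1-o(1)$,
$$3^{-N}/N\le m(F)\le N3^{-N}.\tag{3}$$
The first inequality follows from a union bound, since $\Pr(|\langle F,a\rangle|\le\delta)\le\delta$ for each $a\in S$.

For the second, set $\delta=N3^{-N}$ and $p=2\delta/\sqrt{2\pi}$, and define
$$Y=\sum_{a\in S}\|a\|\,\mathbf 1\{|\langle F,a\rangle|\le\delta\}.$$
Then $\mathbb EY=(1-o(1))|S|p=\Theta(N)$. In $\mathbb EY^2$, the pairs with $b=\pm a$ contribute at most $2\sqrt N|S|p=O(N^{3/2})$. By the maximum of the bivariate Gaussian density, each other pair contributes at most $p^2(1-\rho^2)^{-1/2}$, where $\rho$ is the cosine between $a$ and $b$.

The Gram determinant of such a pair is a positive integer, so $(1-\rho^2)^{-1/2}\le N$. By Hoeffding's inequality, all but an $e^{-\Omega(\sqrt N)}$ fraction of pairs satisfy $|\langle a,b\rangle|\le N^{3/4}$ and $\|a\|^2,\|b\|^2\ge N/2$. These pairs have $|\rho|\le2N^{-1/4}$. Hence $\mathbb EY^2\le(1+o(1))(\mathbb EY)^2$ and $\Pr(Y>0)\to1$, which proves (3).

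With probability $1-o(1)$ we also have $|\sum_iF_i|\ge1$ and $\sum_i|F_i|\le N$. Assume all these events, and write $z(A)=\sum_iF_ie_{A_i}$.

**A close pair.** Write a minimizing $a$ as $A-B$ with $A,B\in\{0,1\}^N$. Then $\|z(A)-z(B)\|\le\sqrt2N3^{-N}$ and $\|z(A)\|\ge1/\sqrt2$. The normalized signatures are at distance at most $2\|z(A)-z(B)\|/\|z(A)\|\le4N3^{-N}$. So $\Delta(F)\le8N^29^{-N}$.

**All pairs.** For distinct $N$-grams $A$ and $B$, we have $\|z(A)-z(B)\|\ge m(F)$. In the embedding basis, every point on the line through the two signatures has at most $2N$ nonzero coordinates, and these sum to $\sum_iF_i$. The line is therefore at distance at least $(2N)^{-1/2}$ from the origin. Both signatures have norm at most $N$, so their angle satisfies
$$\sin\theta\ge\frac{m(F)}{N^2\sqrt{2N}} .$$
With (3), this gives $1-\cos\theta\ge\frac12\sin^2\theta\ge9^{-N}/(4N^7)$. ∎
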